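\documentclass[preprint]{elsarticle}

\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm,bm}

\journal{}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{frontmatter}

\title{A short proof of the existence condition for feedback autocratic strategies under deterministic transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A feedback strategy in a stochastic game switches between two modes according to the sign of an accumulated quantity.
For finite games with deterministic transitions, Ueda showed that such a strategy keeps this quantity bounded, from all initial conditions and against all opponents, exactly when the increasing mode has no negative cycle and the decreasing mode has no positive cycle.
In this paper, we give a simpler proof of this theorem.
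For necessity, we observe that the lowest accumulated value at which the increasing mode is used in each state is already a potential function.
Sufficiency is one induction on the number of rounds.
Both arguments examine a single round of the game, and no auxiliary lemma is needed.
The proof also covers the potential condition and the bounds in Ueda's revised statement of the theorem.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}
A feedback controller watches the deviation of an output from its target and acts against it \cite{Wie1948}.
A player of a repeated game can treat payoffs in the same way.
In the repeated prisoner's dilemma game, reacting to an accumulated deviation allows a player to fix the payoff of the opponent \cite{BNS1997}, or to make the two payoffs equal \cite{LZLet2022}.
Strategies which enforce such relations against every opponent are called autocratic \cite{McAHau2016}, and the best-known examples are the zero-determinant strategies \cite{PreDys2012}.
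Unilateral payoff control has also been studied in stochastic games \cite{Sha1953,HSCN2018}, where the environment changes during play \cite{NakUed2026}.

Recently, Ueda \cite{Ued2026a} defined feedback strategies in stochastic games.
Such a strategy has one mode for increasing a given quantity and another for decreasing it, and each mode determines a weighted graph on the environmental states.
For finite games with deterministic transitions, Theorem 1 of Ref.~\cite{Ued2026a} says that (a) the strategy is autocratic if and only if (b) the first graph has no negative cycle and the second has no positive cycle.
A revised version \cite{Ued2026b} added a third equivalent condition, that (c) both graphs have potential functions, and sharpened the bound on the accumulated quantity.

The simplest earlier proof that we know is the one in Ref.~\cite{Ued2026b}, which runs (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(a).
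Each of the three steps needs its own device.
The first constructs an infinite trajectory which follows a bad cycle and never switches modes.
As in Ref.~\cite{Ued2026a}, its starting point is supplied by a separately proved lemma on periodic sequences, a variant of the cycle lemma \cite{DvoMot1947}.
The second constructs potentials from shortest paths.
The third estimates the accumulated quantity along maximal runs of one mode.

In this paper, we prove the same theorem, under the same assumptions, in the opposite order (a)$\Rightarrow$(c)$\Rightarrow$(b)$\Rightarrow$(a).
The main observation is that an autocratic feedback strategy supplies its own potentials, namely the extreme accumulated values at which its modes are used.
It does not matter whether the trajectories leading to these values switch modes, so the cycle lemma and the special trajectory are not needed.
The step (c)$\Rightarrow$(b) is then a summation, and (b)$\Rightarrow$(a) is one induction, which uses neither shortest paths nor maximal runs.

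We borrow the following ideas.
Potentials are the standard certificate for the absence of negative cycles \cite{EdmKar1972}, and they were brought into the present problem in Ref.~\cite{Ued2026b}.
Defining one as an infimum over the trajectories which reach a state follows the ``required supply'' of Willems \cite{Wil1972}.
Erasing cycles as they close is a standard technique for games on graphs \cite{EhrMyc1979,AmiRub2017}, and both earlier proofs also remove cycles.

\section{Preliminaries}
\label{sec:preliminaries}
\subsection{Stochastic games}
We follow the notation of Refs.~\cite{Ued2026a,Ued2026b}.
The environment has a finite set $\Sigma$ of states, and the set $\mathcal{A}$ of action profiles is finite.
We fix a player $j$ and write a profile as $\bm{a}=(a_j,a_{-j})\in A_j\times A_{-j}$.
In round $t\geq 1$, the state is $\sigma^{(t)}$, and the players choose $\bm{a}^{(t)}$, possibly at random, knowing this state and the past.

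\begin{assumption}
\label{asp:deterministic}
Transitions are deterministic, that is, $\sigma^{(t+1)}=f_\mathrm{E}\left(\bm{a}^{(t)},\sigma^{(t)}\right)$ for a fixed map $f_\mathrm{E}:\mathcal{A}\times\Sigma\to\Sigma$.
\end{assumption}

Player $j$ wants to control a function $B:\mathcal{A}\times\Sigma\to\mathbb{R}$, such as a difference of two payoffs.
We put $\beta:=\max_{\bm{a},\sigma}|B(\bm{a},\sigma)|$.

\subsection{Feedback autocratic strategies}
\begin{definition}
\label{def:autocratic}
A strategy of player $j$ is \emph{autocratic} if every initial state and every initial condition of player $j$ admit a constant $\Delta$ with
\begin{align}
 \left|\sum_{t=1}^T\mathbb{E}\left[B\left(\bm{a}^{(t)},\sigma^{(t)}\right)\right]\right| &\leq \Delta
 \label{eq:autocratic}
\end{align}
for all $T$ and all strategies of the other players.
\end{definition}

We fix two maps $\overline{a}_j,\underline{a}_j:\Sigma\to A_j$, called \emph{modes}.
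In Ref.~\cite{Ued2026a} they select the maxmin and minmax actions for $B$, which are assumed to be unique.
Here, as in Ref.~\cite{Ued2026b}, they are arbitrary.

\begin{definition}
The \emph{feedback} strategy updates a real variable by
\begin{align}
 z^{(t+1)} &= z^{(t)}+B\left(\bm{a}^{(t)},\sigma^{(t)}\right),
 \label{eq:z}
\end{align}
and plays $\overline{a}_j\left(\sigma^{(t)}\right)$ if $z^{(t)}\leq 0$ and $\underline{a}_j\left(\sigma^{(t)}\right)$ if $z^{(t)}>0$.
\end{definition}

There are two conventions for the initial condition of player $j$.
In the one used in the proof in Ref.~\cite{Ued2026a}, $z^{(1)}=0$, the first action is arbitrary, and the rule applies from round $2$.
In Ref.~\cite{Ued2026b}, $z^{(1)}$ is arbitrary and the rule applies from round $1$.
Under the first convention there are finitely many initial conditions, so one $\Delta$ serves for all of them, as Ref.~\cite{Ued2026a} requires.
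We treat both conventions together, because we use only two properties of the rule:
\begin{itemize}
\item[(F1)] Player $j$ plays $\overline{a}_j\left(\sigma^{(t)}\right)$ if $z^{(t)}<0$, and $\underline{a}_j\left(\sigma^{(t)}\right)$ if $z^{(t)}>0$.
\item[(F2)] For each initial state $\sigma$, some initial condition has $z^{(1)}\leq 0$ and first action $\overline{a}_j(\sigma)$, and some initial condition has $z^{(1)}\geq 0$ and first action $\underline{a}_j(\sigma)$.
\end{itemize}
For (F2), choose the first action in the first convention, and take $z^{(1)}=\mp 1$ in the second.

A \emph{trajectory} is the play of the feedback strategy against an arbitrary sequence $a_{-j}^{(1)},a_{-j}^{(2)},\dots$.
When the other players follow such a fixed sequence, nothing is random, by Assumption \ref{asp:deterministic}.
For any other strategies, the expectation in Eq.~(\ref{eq:autocratic}) is an average over trajectories.
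Hence the feedback strategy is autocratic exactly when, for each initial state and initial condition, $z^{(t)}$ is bounded uniformly over all rounds and trajectories.

\section{Results}
\label{sec:results}
\subsection{Existence condition}
\label{subsec:existence}
Let $\overline{\mathcal{G}}$ be the directed multigraph on $\Sigma$ in which each pair $(\sigma,a_{-j})$ gives an edge
\begin{align}
 e:\sigma\to f_\mathrm{E}\left(\overline{a}_j(\sigma),a_{-j},\sigma\right)
 \quad\text{of weight}\quad
 w(e):=B\left(\overline{a}_j(\sigma),a_{-j},\sigma\right).
\end{align}
We define $\underline{\mathcal{G}}$ from $\underline{a}_j$ in the same way.
The weight $w$ of a walk is the sum over its edges.
A \emph{path} is a walk without repeated vertices; the \emph{trivial} path at a state has no edges and weight $0$.
A \emph{cycle} is a closed walk with no repeated vertex apart from its endpoint, and loops are included.

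\begin{theorem}[Ueda \cite{Ued2026a,Ued2026b}]
\label{thm:existence}
Consider a finite game satisfying Assumption \ref{asp:deterministic}, any two modes, and either convention for the initial condition.
The following are equivalent.
\begin{itemize}
\item[(a)] The feedback strategy is autocratic.
\item[(b)] All cycles of $\overline{\mathcal{G}}$ have weight $\geq 0$, and all cycles of $\underline{\mathcal{G}}$ have weight $\leq 0$.
\item[(c)] There are potentials $\overline{h},\underline{h}:\Sigma\to\mathbb{R}$ with
\begin{align}
 \overline{h}(\sigma')-\overline{h}(\sigma) &\leq w(e) \quad\text{for each edge } e:\sigma\to\sigma' \text{ of } \overline{\mathcal{G}},
 \label{eq:potential_ov}\\
 \underline{h}(\sigma')-\underline{h}(\sigma) &\geq w(e) \quad\text{for each edge } e:\sigma\to\sigma' \text{ of } \underline{\mathcal{G}}.
 \label{eq:potential_und}
\end{align}
\end{itemize}
When they hold, every trajectory satisfies
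\begin{align}
 \left|\sum_{t=1}^T B\left(\bm{a}^{(t)},\sigma^{(t)}\right)\right| &\leq \left|z^{(1)}\right|+\beta|\Sigma| \quad (\forall T).
 \label{eq:bound}
\end{align}
\end{theorem}

\begin{proof}
Negating $B$ and $z$ and exchanging the modes preserves Eq.~(\ref{eq:z}), (F1) and (F2).
It is therefore enough to treat $\overline{\mathcal{G}}$ and lower bounds.

((a)$\Rightarrow$(c).)
For each initial state, fix one initial condition as in the first half of (F2), and consider all trajectories from these $|\Sigma|$ starts.
Let $Z(\sigma)$ be the set of values $z^{(t)}$ in the rounds where the state is $\sigma$ and player $j$ plays $\overline{a}_j(\sigma)$, and put
\begin{align}
 \overline{h}(\sigma) &:= \inf Z(\sigma).
 \label{eq:h}
\end{align}
The first round shows $\overline{h}\leq 0$, and (a) shows $\overline{h}>-\infty$.
Take $z\in Z(\sigma)$ and an edge $e:\sigma\to\sigma'$ of $\overline{\mathcal{G}}$.
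In a round which gives $z$, the other players can choose $e$, and the game moves to $\sigma'$ with value $z+w(e)$.
This value is either non-negative or, by (F1), a member of $Z(\sigma')$.
In both cases $\overline{h}(\sigma')\leq z+w(e)$, and the infimum over $z$ gives Eq.~(\ref{eq:potential_ov}).

((c)$\Rightarrow$(b).)
Sum Eq.~(\ref{eq:potential_ov}) around a cycle.

((b)$\Rightarrow$(a).)
Fix a trajectory and put $m:=\min\left\{z^{(1)},-\beta\right\}$.
We show by induction on $t$ that
\begin{align}
 z^{(t)} &\geq m+w(P) \quad\text{for some path } P \text{ of } \overline{\mathcal{G}} \text{ ending at } \sigma^{(t)}.
 \label{eq:invariant}
\end{align}
For $t=1$, the trivial path works.
If $z^{(t)}\geq 0$, then $z^{(t+1)}\geq-\beta\geq m$, so the trivial path works for $t+1$.
If $z^{(t)}<0$, then round $t$ follows an edge $e$ of $\overline{\mathcal{G}}$ by (F1).
Append $e$ to $P$, so that both sides of Eq.~(\ref{eq:invariant}) change by $w(e)$.
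If this closes a cycle, erase the cycle, which by (b) does not raise the right side.
What remains is a path ending at $\sigma^{(t+1)}$, and the induction is complete.

A path has at most $|\Sigma|-1$ edges, so $w(P)\geq-\beta(|\Sigma|-1)$.
Since $m-z^{(1)}\geq-\left|z^{(1)}\right|-\beta$, we obtain $z^{(T+1)}-z^{(1)}\geq-\left|z^{(1)}\right|-\beta|\Sigma|$.
Together with the symmetric upper bound, this is Eq.~(\ref{eq:bound}), which implies (a).
\end{proof}

Theorem 1 of Ref.~\cite{Ued2026a} is the equivalence (a)$\Leftrightarrow$(b) under the first convention.
There $z^{(1)}=0$, so Eq.~(\ref{eq:bound}) gives $\Delta=\beta|\Sigma|$, and in particular the constant $\beta(|\Sigma|+1)$ of that paper is valid.
We remark that the summation in (c)$\Rightarrow$(b) applies to any closed walk, so the theorem is unchanged if cycles are allowed to repeat vertices.

\subsection{Bounds in terms of potentials}
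\label{subsec:bounds}
The statement in Ref.~\cite{Ued2026b} includes two further estimates, in terms of $\operatorname{osc}(h):=\max h-\min h$.
The equivalences do not depend on them, and we derive them for completeness.

\begin{corollary}
Suppose that the conditions of Theorem \ref{thm:existence} hold.
For any potentials in (c), the right side of Eq.~(\ref{eq:bound}) can be replaced by
\begin{align}
 \left|z^{(1)}\right|+\beta+\max\left\{\operatorname{osc}\left(\overline{h}\right),\operatorname{osc}\left(\underline{h}\right)\right\}.
\end{align}
Moreover, there are potentials whose oscillations are at most $\beta(|\Sigma|-1)$.
\end{corollary}

\begin{proof}
By symmetry, we again treat only $\overline{h}$.
Summing Eq.~(\ref{eq:potential_ov}) along the path in Eq.~(\ref{eq:invariant}) gives $w(P)\geq-\operatorname{osc}\left(\overline{h}\right)$, and the first claim follows.

For the second claim, list the values of $\overline{h}$ in increasing order.
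If a gap between consecutive values exceeds $\beta$, lower all values above it by a common amount so that the gap becomes $\beta$.
The left side of Eq.~(\ref{eq:potential_ov}) grows only for edges which cross the gap downward, and for these it is still at most $-\beta\leq w(e)$.
Treating each of the at most $|\Sigma|-1$ gaps in this way proves the claim.
\end{proof}

\subsection{Stochastic prisoner's dilemma}
\label{subsec:SPD}
We illustrate Eq.~(\ref{eq:h}) with an equalizer strategy from Ref.~\cite{Ued2026b}.
Two players choose between $C$ and $D$.
The next state is $\sigma_1$ after $(C,C)$, and $\sigma_2$ otherwise \cite{HSCN2018}.
Player $1$ uses the modes $\overline{a}_1\equiv C$ and $\underline{a}_1\equiv D$, and $B$ is the payoff of player $2$ minus $3$, as listed in Table \ref{table:B}.

\begin{table}[tb]
  \centering
  \caption{Values of $B$.}
  \begin{tabular}{|c|cccc|} \hline
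    & $(C,C)$ & $(C,D)$ & $(D,C)$ & $(D,D)$ \\ \hline
   $\sigma_1$ & $0$ & $2$ & $-3$ & $-2$ \\
   $\sigma_2$ & $-1$ & $0$ & $-4$ & $-3$ \\ \hline
  \end{tabular}
  \label{table:B}
\end{table}

Let player $1$ start with $z^{(1)}=0$ and action $C$.
The pair $(\sigma,z)$ can move as
\begin{align}
 (\sigma_2,0)\xrightarrow{(C,C)}(\sigma_1,-1)\xrightarrow{(C,D)}(\sigma_2,1)\xrightarrow{(D,C)}(\sigma_2,-3)\xrightarrow{(C,C)}(\sigma_1,-4).
\end{align}
Since $z$ is an integer and player $1$ plays $D$ only when $z\geq 1$, every round preserves the bounds $z\geq-4$ in $\sigma_1$ and $z\geq-3$ in $\sigma_2$.
Hence $\overline{h}(\sigma_1)=-4$ and $\overline{h}(\sigma_2)=-3$.
For the two loops, the edge $\sigma_1\to\sigma_2$ and the edge $\sigma_2\to\sigma_1$, Eq.~(\ref{eq:potential_ov}) reads $0\leq 0$, $1\leq 2$ and $-1\leq-1$, respectively.
The trajectory above switches modes twice on its way to these lowest values, and they still form a potential for the single mode $\overline{a}_1$.

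\section{Concluding remarks}
\label{sec:remarks}
We have reproved Ueda's existence condition for feedback autocratic strategies in finite games with deterministic transitions.
Reading the potentials off the strategy itself made the cycle lemma and the shortest-path construction unnecessary.
We close with two remarks.

The first remark concerns initial conditions.
The freedom expressed by (F2) cannot simply be dropped from the theorem, even for the maxmin and minmax modes.
Let player $j$ have two actions $x$ and $y$.
In state $\sigma_1$, let $x$ give $B=2$ and lead to an absorbing state $\sigma_2$, and let $y$ give $B=1$ and stay in $\sigma_1$.
In state $\sigma_2$, let $x$ give $B=0$, and let $y$ give $B=\pm 1$ according to the action of the opponent.
Then $\overline{a}_j(\sigma_1)=x$, $\underline{a}_j(\sigma_1)=y$, and both modes play $x$ in $\sigma_2$.
If player $j$ always had to start with $z^{(1)}=0$ in mode $\overline{a}_j$, then $z^{(t)}$ would stay in $\{0,2\}$, although $\underline{\mathcal{G}}$ has a positive loop.

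The second remark concerns Assumption \ref{asp:deterministic}.
It is what allows the bound on expectations in Definition \ref{def:autocratic} to be turned into a bound on every trajectory.
For random transitions, bounded expectations need not make the infimum (\ref{eq:h}) finite, and we make no claim about that case.

\end{document}
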